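# Sharp rates for bandwidth-free log-concave density estimation from grouped data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sample is recorded only through its counts on a grid of width $\delta$, the underlying density is not identifiable, even if it is log-concave. Danisman, Jankowski and de Souza proved that their mean-adjusted log-concave (MALC) estimator is consistent when first $n\to\infty$ and then $\delta\to0$, and left open the size of its error. We bound its $L_1$ risk, for every $n$, $\delta$ and log-concave density, by a constant times $n^{-2/5}$ plus an explicit function of the interval probabilities. The grouping error is always $O(\delta)$. It is $O(\delta^2)$ for the normal, logistic, Laplace and many other densities. Existing continuity results give only $O(\delta^{1/4})$. Matching lower bounds show that MALC is minimax rate optimal in both regimes, with no logarithmic loss. We also determine the order of the unavoidable grouping error near each individual log-concave density, and give a simpler estimator that attains it.

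## 1. Introduction

Ages, incomes and rounded measurements often reach the analyst only as counts over a grid of intervals. A density estimate based on such counts has two sources of error, sampling and grouping. Only the first disappears as the sample grows, so one would like to know how large the second is.

Parametric models can be fitted to grouped data by maximum likelihood, for example with the EM algorithm (McLachlan and Jones, 1988). Most nonparametric methods adapt the kernel estimator and need a bandwidth (Scott and Sheather, 1985; Blower and Kelsall, 2002). For smooth densities, it is classical that linear interpolation of the histogram has bias of second order in the grid width (Scott, 1985).

Log-concavity removes the need for a bandwidth. With complete data, the log-concave maximum likelihood estimator (MLE) studied by Dümbgen and Rufibach (2009) attains the optimal rate $n^{-2/5}$ (Doss and Wellner, 2016; Kim and Samworth, 2016). Balabdaoui et al. (2013) studied its discrete analogue on a fixed grid, and Dümbgen et al. (2014) proved consistency results for censored and binned data. The MALC estimator $\hat f_n$ of Danisman et al. (2026) combines the discrete and continuous MLEs. Their Theorem 9 and Corollary 10 show that $\hat f_n$ converges to a limit $\hat f_0$, which tends to the true density $f_0$ as $\delta\to0$. Their Remark 11 asks how far $\hat f_0$ is from $f_0$. The best answer we know of follows from Theorem 2 of Barber and Samworth (2021), which gives $\|\hat f_0-f_0\|_1\le C(\delta/\sigma_0)^{1/4}$, where $\sigma_0$ is the standard deviation of $f_0$.

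We show that the grouping error is governed by
$$\Lambda(p)=\sum_j\big(\sqrt{p_{j+1}}-\sqrt{p_j}\big)^2,$$
where the $p_j$ are the interval probabilities. The risk of MALC is at most a constant times $n^{-2/5}+\Lambda^*$, where $\Lambda^*$ is a logarithmically weighted version of $\Lambda$, apart from two implementation terms that the user can make negligible. This improves the exponent $1/4$ to $1$ for all log-concave densities, and to $2$ under a Fisher information condition. Neither exponent can be improved by any estimator.

Section 2 contains the assumptions and our results on identifiability, the discrete MLE and mean recovery. Section 3 describes the method and states the main risk bound, Theorem 6. Section 4 deals with optimality, and Section 5 with limitations. The proofs are in the Supplementary Material, which follows the references.

## 2. Assumptions and preliminary results

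Let $X_1,\dots,X_n$ be independent with log-concave density $f_0$ and standard deviation $\sigma_0$. The grid consists of the intervals $I_j=[a_j,a_j+\delta)$, where $a_j=a_0+j\delta$ and $j\in\mathbb Z$. Their midpoints are $c_j$. We observe only the proportions $p_{n,j}$ of the sample in each $I_j$. The true probabilities $p_{0,j}=\int_{I_j}f_0$ form a log-concave probability mass function (PMF); see Balabdaoui et al. (2013). The letters $C$ and $c$ denote positive universal constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

For a nondegenerate distribution $Q$ with finite mean, the log-concave projection $\Pi(Q)$ is the maximizer of $\int\log f\,dQ$ over upper semicontinuous log-concave densities. We use the following facts from Dümbgen et al. (2011, Theorems 2.2, 2.7, 2.15 and Remarks 2.4, 2.8, 2.10).

**(P1)** The projection exists, is unique and is affine equivariant. If $Q_k\to Q$ in Mallows ($L_1$-Wasserstein) distance, then $\|\Pi(Q_k)-\Pi(Q)\|_1\to0$.

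**(P2)** Let $Q$ have finite support, and let $\hat F$ be the distribution function of $\hat f=\Pi(Q)$. Then $\log\hat f$ is finite and piecewise linear on the convex hull of the support, and $\hat f=0$ elsewhere. Its *knots*, meaning the two endpoints and the points where the slope changes, are atoms of $Q$. The function
$$D(x)=\int(x-y)_+\,d(Q-\hat F)(y)$$
is nonnegative. At each knot $a$ we have $D(a)=0$ and $Q(-\infty,a)\le\hat F(a)\le Q(-\infty,a]$.

### 2.1. The extent of non-identifiability

For a log-concave PMF $p$, put
$$M=M(p)=\max_jp_j,\qquad u_j=(\sqrt{p_{j+1}}-\sqrt{p_j})^2,\qquad b_j=\max(p_j,p_{j+1}),\qquad w_j=\log\frac{eM}{b_j}.$$
Summing over the $j$ with $b_j>0$, define
$$\Lambda(p)=\sum_ju_j,\qquad \Lambda^*(p)=\sum_ju_jw_j .$$
For a log-concave density $f$ that is continuous on $\mathbb R$, define the weighted Fisher information
$$I^*(f)=\int_{\{f>0\}}\frac{(f')^2}{f}\,\log\frac{e\|f\|_\infty}{f}.$$
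Set $I^*(f)=\infty$ if $f$ has a jump.

**Lemma 1.**

(a) *For every log-concave PMF,* $M^2\le\Lambda\le\Lambda^*\le\Lambda\log(2e^2M/\Lambda)\le4M$.

(b) $c\min(1,\delta/\sigma_0)\le M(p_0)\le\delta\|f_0\|_\infty\le\delta/\sigma_0$.

(c) $\Lambda^*(p_0)\le C\delta^2I^*(f_0)$.

Thus, for a fixed $f_0$ with $I^*(f_0)<\infty$, both $\Lambda(p_0)$ and $\Lambda^*(p_0)$ have exact order $\delta^2$ as $\delta\to0$. This covers the normal, logistic and Laplace densities, and the gamma, Weibull and beta densities with shape parameters above two. If $f_0$ has a jump, as the uniform and exponential densities do, then $p_0$ climbs from zero to order $\delta$ in at most two steps. Both quantities then have exact order $\delta$.

Call a density *compatible* with $f_0$ if it has the same interval probabilities. Let $A_p$ be the frequency polygon of $p$, that is, the density that interpolates the points $(c_j,p_j/\delta)$ linearly.

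**Theorem 2.** *Let $f_0$ be any log-concave density and let $\delta>0$.*

(a) *We have $\|f_0-A_{p_0}\|_1\le4\Lambda(p_0)$. Every log-concave density $f$ compatible with $f_0$ satisfies $\|f-f_0\|_1\le4\Lambda(p_0)$.*

(b) *There are log-concave densities $f_1,f_2$, compatible with each other, such that*
$$\|f_1-f_2\|_1\ge c\Lambda(p_0),\qquad \|f_i-f_0\|_1\le C\Lambda(p_0),\qquad \|f_i\|_\infty\le C\|f_0\|_\infty .$$
*Hence, for every $n$, any estimator based on the counts has $L_1$ risk at least $c\Lambda(p_0)/2$ at $f_1$ or at $f_2$.*

### 2.2. Estimation of the log-concave mass function

Let $\hat p_n=e^{\hat\varphi_n}$, where $\hat\varphi_n$ maximizes
$$\sum_jp_{n,j}\varphi_j-\sum_je^{\varphi_j}\tag{1}$$
over concave sequences. This is the MLE among log-concave PMFs. It exists, is unique, and is supported on the indices from the first to the last occupied interval (Balabdaoui et al., 2013). Since $\delta$ may shrink with $n$, we need a bound that is uniform in $p_0$.

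**Theorem 3.** *For every log-concave PMF $p_0$ and every $n$,*
$$E\|\hat p_n-p_0\|_1\le Cn^{-2/5},\qquad E\Lambda^*(\hat p_n)\le6\Lambda^*(p_0)+Cn^{-2/5}.$$

Diakonikolas et al. (2016) obtained the rate $n^{-2/5}$ on $\mathbb Z$ for a different estimator. From them and from Chan et al. (2014) we take the strategy of approximating by $k$ pieces and controlling the empirical measure on unions of intervals.

### 2.3. Mean recovery

MALC fixes a working standard deviation $\sigma$. It lets $\hat\mu_n$ maximize $\sum_jp_{n,j}\log P\{N(\mu,\sigma^2)\in I_j\}$ over $\mu$. Write $\hat\mu_0$ for the maximizer with $p_0$ in place of $p_n$. We need only the fact that $\hat\mu_n$ is close to the average of the midpoints.

**Lemma 4.** *Both $E|\hat\mu_n-\sum_jp_{n,j}c_j|$ and $|\hat\mu_0-\sum_jp_{0,j}c_j|$ are at most $\delta^2(\sigma_0+\delta)/(4\sigma^2)$.*

## 3. Main method

The unsmoothed MALC estimator of Danisman et al. (2026) is computed as follows.

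1. Compute $\hat\mu_n$.
2. Compute $\hat p_n$.
3. Let $Y$ equal $a_j$ with probability $\hat p_{n,j}$. Let $Z$ be an independent variable in $[0,\delta]$ with mean $\hat\mu_n-\sum_jp_{n,j}a_j$, and let $Q_n$ be the law of $Y+Z$. Return the log-concave MLE $\hat f_n$ of $B$ independent draws from $Q_n$.

We allow $B=\infty$, which means $\hat f_n=\Pi(Q_n)$. If the distribution to be projected is degenerate, any density may be returned.

The published implementation takes $Z$ to be a rescaled beta variable. Our results hold for every law of $Z$ on $[0,\delta]$. The law may depend on the data, and its mean need not be the one in Step 3. We write $\eta_n$ for its mean minus $\delta/2$. With the mean in Step 3, $\eta_n=\hat\mu_n-\sum_jp_{n,j}c_j$.

### 3.1. Rates of convergence and compatibility

The central step is a deterministic bound.

**Theorem 5.** *Let $p$ be a log-concave PMF and let $P(Y=a_j)=p_j$. Let $Z\in[0,\delta]$ be independent of $Y$ with mean $\delta/2$. If the law $Q$ of $Y+Z$ is nondegenerate, then*
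$$\|\Pi(Q)-A_p\|_1\le C\Lambda^*(p).$$

The law $Q$ may be far from $A_p$ in total variation, and its Mallows distance from $A_p$ is typically of order $\delta$. So continuity of $\Pi$ does not explain an error of order $\delta^2$.

The proof instead tests (P2) against sums of triangular functions of half-width $\delta$, which average out the oscillation caused by $Z$. This bounds $\Pi(Q)$ from above near its knots, and convexity of the log-ratio carries the bound to the points between knots. An upper bound suffices because both densities integrate to one. For complete data, Kim et al. (2018) also derived total variation bounds from (P2), by way of a Marshall-type inequality.

**Theorem 6.** *For every log-concave $f_0$, all $n$, $\delta$ and $B$, and every choice of the law of $Z$,*
$$E\|\hat f_n-f_0\|_1\le C\big\{n^{-2/5}+\Lambda^*(p_0)+B^{-1/5}\big\}+2\|f_0\|_\infty E|\eta_n|.\tag{2}$$
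*The last term is at most $\delta\|f_0\|_\infty$. With the mean in Step 3, it may be replaced by $\delta^2/\sigma^2$, and it may be omitted if $\sigma\ge\sigma_0$.*

*In particular, for $B\ge n^2$ we always have*
$$E\|\hat f_n-f_0\|_1\le C\{n^{-2/5}+\delta/\sigma_0\}.$$
*If in addition $\eta_n=0$, or the mean in Step 3 is used with $\sigma\ge\sigma_0$, then*
$$E\|\hat f_n-f_0\|_1\le C\{n^{-2/5}+\delta^2I^*(f_0)\}.$$

The estimator is therefore consistent along any sequence with $n,B\to\infty$ and $\delta\to0$, with no iterated limit.

The limit $\hat f_0$ in Danisman et al. (2026, Theorem 9) is the projection of the law of $Y+Z$, where now $P(Y=a_j)=p_{0,j}$ and $EZ=\hat\mu_0-\sum_jp_{0,j}a_j$. The next result answers the question in their Remark 11.

**Corollary 7.** *For every log-concave $f_0$ and every $\delta$,*
$$\|\hat f_0-f_0\|_1\le C\Lambda^*(p_0)+\min\Big(\frac{\delta}{\sigma_0},\frac{\delta^2}{\sigma^2}\Big)\le C\min\Big\{\frac\delta{\sigma_0},\ \delta^2\big(I^*(f_0)+\sigma^{-2}\big)\Big\}.$$
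*The same bounds hold for the lack of compatibility $\sum_j|\int_{I_j}\hat f_0-p_{0,j}|$.*

### 3.2. A simpler final step

Interpolate $\log\hat p_{n,j}$ linearly between the midpoints of the support, exponentiate, and normalize. Call the resulting log-concave density $\tilde f_n$. If only one interval is occupied, take the uniform density on it. This estimator needs neither $\sigma$, nor $Z$, nor simulation.

**Theorem 8.** *For every log-concave $f_0$ and all $n$ and $\delta$,*
$$E\|\tilde f_n-f_0\|_1\le C\{n^{-2/5}+\Lambda(p_0)\}.$$

Together with Theorem 2(b), this identifies $\Lambda(p_0)$ as the exact order of the grouping error near every log-concave density.

## 4. Optimality results

For $\tau>0$, let $\mathcal F_1(\tau)$ be the class of log-concave densities with $\|f\|_\infty\le1/\tau$. Let $\mathcal F_2(\tau)$ be the class of those with $I^*(f)\le1/\tau^2$.

**Theorem 9.** *For $r\in\{1,2\}$ and all $n,\delta,\tau$,*
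$$\inf_{\check f}\ \sup_{f_0\in\mathcal F_r(\tau)}E\|\check f-f_0\|_1\ \asymp\ n^{-2/5}+\min(1,\delta/\tau)^r,$$
*where the infimum is over all estimators based on the counts. The estimator $\tilde f_n$ attains both rates. So does MALC with $B\ge n^2$, provided for $r=2$ that $\sigma\ge\tau$ or $\eta_n=0$.*

Grouping thus leaves the complete-data rate unchanged exactly when $\delta/\tau=O(n^{-2/5})$ for $\mathcal F_1$, and exactly when $\delta/\tau=O(n^{-1/5})$ for $\mathcal F_2$.

By Lemma 1, $\Lambda^*$ exceeds $\Lambda$ by at most a logarithmic factor. For MALC this factor can occur.

**Lemma 10.** *There is a sequence of symmetric log-concave densities $f_0$, grids, and symmetric beta laws for $Z/\delta$, along which*
$$\|\hat f_0-f_0\|_1\ge c\Lambda^*(p_0)\qquad\text{and}\qquad\Lambda^*(p_0)/\Lambda(p_0)\to\infty .$$

## 5. Discussion and conclusion

The error caused by grouping a log-concave sample is controlled by a simple function of the interval probabilities. The same bounds hold for every shape of the perturbation $Z$. This agrees with the observation of Danisman et al. (2026) that the beta parameter had little effect in their example. For second-order accuracy it is enough that the mean of $Z$ be within order $\delta^2$ of $\delta/2$.

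Our results concern uniform grids, log-concave $f_0$ and the unsmoothed estimator. We do not claim that the simulation term $B^{-1/5}$ is sharp. For a continuous density with $I^*(f_0)=\infty$, such as a gamma density with shape in $(1,2]$, our bound for MALC may exceed the lower bound by a logarithmic factor. The bound for $\tilde f_n$ has no such gap.

---

# Supplementary Material: proofs

By affine equivariance we take $\delta=1$ and $c_j=j$, except where $\delta$ is displayed. We fix a smooth, odd, nonzero function $\psi$ with compact support in $(-\frac12,\frac12)$.

## A. Auxiliary lemmas

Let $p$ be a log-concave PMF. Let $G_p$ be the exponential of the linear interpolant of $\log p$, set to zero outside the convex hull of the support.

**Lemma A1.** *There is a function $\underline f\ge0$ with $\int\underline f\ge1-2\Lambda(p)$ such that $\underline f\le G_p\le A_p$, and $\underline f\le f$ for every log-concave density $f$ with interval probabilities $p$.*

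*Proof.* Put $\underline f=0$ on $I_j$ if $p_{j-1}p_{j+1}=0$. Otherwise let $\theta=\frac12\log(p_{j+1}/p_{j-1})$, and on $I_j$ let $\underline f$ equal
$$q(x)=\sqrt{p_{j-1}p_{j+1}}\;e^{\theta(x-j)}\Big/\int_{-1/2}^{1/2}e^{\theta t}\,dt .$$
The denominator is at least one, so concavity of $\log G_p$ gives $q\le G_p$ on $I_j$. Convexity of the exponential gives $G_p\le A_p$.

Since $\int_{I_{j\pm1}}q=p_{j\pm1}$, the set $\{f\ge q\}$ meets both $I_{j-1}$ and $I_{j+1}$. This set is an interval because $\log(f/q)$ is concave, so it contains $I_j$. Finally,
$$\int\underline f=\sum_j\sqrt{p_{j-1}p_{j+1}}=1-\tfrac12\sum_j(\sqrt{p_{j+1}}-\sqrt{p_{j-1}})^2\ge1-2\Lambda.\qquad\square$$

The next construction is a version of the Lipschitz majorization used by Dümbgen et al. (2011) and Barber and Samworth (2021). Let
$$j_-=\inf\{j:p_j>0,\ p_{j+1}\le ep_j\},\qquad j_+=\sup\{j:p_j>0,\ p_{j-1}\le ep_j\}.$$
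These may be infinite, and all modes lie between them. Let $\gamma=\log G_p$ on $[j_-,j_+]$, continued with slope $1$ to the left and slope $-1$ to the right. Put
$$g=e^\gamma,\qquad\rho=g\,(\gamma')^2,\qquad L=\log(eM/g),$$
where $\gamma'$ is the right derivative. Then $\gamma$ is concave and linear between consecutive integers, with $|\gamma'|\le1$. Also $\max g=M$, $g(j)\ge p_j$ and $g\ge G_p$.

**Lemma A2.** *We have $e^{-1}\le\int g\le1+C\Lambda$ and $\|g-A_p\|_1\le C\Lambda$. Moreover, $\Lambda\le\int\rho\le C\Lambda$ and $\int\rho L\le C\Lambda^*$.*

*Proof.* For $j_-\le j<j_+$,
$$\int_j^{j+1}\rho=(p_{j+1}-p_j)\log(p_{j+1}/p_j)\in[4u_j,Cu_j],$$
and $L\le w_j+1$ on $[j,j+1]$. If $i=j_-$ is finite, then
$$\int_{-\infty}^i\rho=p_i,\qquad\int_{-\infty}^i\rho L=p_i(w_{i-1}+1),\qquad(1-e^{-1/2})^2p_i\le u_{i-1}\le\sum_{j<i}u_j\le p_i,$$
and $\sum_{j<i}g(j)\le p_i$. The right tail is symmetric. This proves the claims about $\rho$.

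It also gives $e^{-1}\le\int g\le\sum_jg(j)\le1+C\Lambda$. Both $g$ and $A_p$ dominate $\underline f$, so $\|g-A_p\|_1\le\int g+1-2\int\underline f\le C\Lambda$. $\square$

**Lemma A3.** *Let $s\ge0$ and $d_0,\dots,d_{h-1}\ge0$, with $d_ke^{-sk}$ nonincreasing in $k$. Then*
$$\sum_kd_k\le6(h^{-1}+s)\sum_k(h-k)d_k .$$

*Proof.* Let $q=\lfloor\frac12\min(h,1/s)\rfloor$. For $k\ge h-q$ we have $0\le k-q<h-q$ and $d_k\le e^{1/2}d_{k-q}$. Hence
$$\sum_kd_k\le3\sum_{k<h-q}d_k\le\frac3{q+1}\sum_k(h-k)d_k,$$
and $1/(q+1)\le2(h^{-1}+s)$. $\square$

## B. Proofs of Lemma 1, Theorem 2 and Lemma 4

**Proof of Lemma 1.** (a) Unimodality and Cauchy–Schwarz give $2M=\sum_j|p_{j+1}-p_j|\le2\sqrt\Lambda$. Since $u_j\le|p_{j+1}-p_j|$, unimodality also gives $\sum_{j:b_j\le t}u_j\le2t$. In particular $\Lambda\le2M$, and
$$\Lambda^*=\Lambda+\int_0^\infty\sum_{j:w_j>1+y}u_j\,dy\le\Lambda+\int_0^\infty\min(\Lambda,2Me^{-y})\,dy=\Lambda\log\frac{2e^2M}\Lambda\le4M .$$

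(b) By Chebyshev's inequality, an interval of length $4\sigma_0$ carries mass at least $3/4$. It meets at most $4\sigma_0/\delta+2$ grid intervals, which gives the first inequality. The second is clear. The third is the bound $\sigma_0\|f_0\|_\infty\le1$ for log-concave densities (Lovász and Vempala, 2007, Lemma 5.5).

(c) Assume $I^*(f_0)<\infty$. Then $r=\sqrt{f_0}$ is continuous and log-concave, hence absolutely continuous. With $J=I_j\cup I_{j+1}$ and $b_j>0$, we claim that
$$u_j\le C\int_{J\cap\{f_0\le2b_j\}}(r')^2 .$$
If $f_0\le2b_j$ on $J$, this follows from $u_j\le\int_{I_j}\{r(x+1)-r(x)\}^2dx\le\int_J(r')^2$. Otherwise $J$ has a subinterval on which $r$ passes between $\sqrt{b_j}$ and $\sqrt{2b_j}$ without exceeding the latter. By Cauchy–Schwarz, the integral over that subinterval is at least $cb_j\ge cu_j$. This proves the claim.

On $\{f_0\le2b_j\}$ we have $w_j\le\log(2e\|f_0\|_\infty/f_0)$. Multiply the claim by $w_j$ and sum over $j$. $\square$

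**Proof of Theorem 2.** (a) Two densities that dominate $\underline f$ are at $L_1$ distance at most $2(1-\int\underline f)\le4\Lambda$. Apply Lemma A1.

(b) Construct $g$ from $p_0$, and let $\kappa_j\in[0,2]$ be the drop of $\gamma'$ at $j$. Integration by parts gives $\sum_j\kappa_jg(j)=\int\rho\asymp\Lambda$.

Put $\gamma_1(x)=\int_{-1/2}^{1/2}\gamma(x+t)\,dt$ and $g_1=e^{\gamma_1}$. The function $\gamma_1$ is concave and continuously differentiable, with $|\gamma_1'|\le1$. Inside $I_j$ we have $\gamma_1''=-\kappa_j$ and $0\le\gamma-\gamma_1\le\kappa_j/8$. Thus $\|g_1-g\|_1\le C\Lambda$ and $\int g_1\asymp1$. Define
$$g_2=g_1+\epsilon\sum_j\kappa_j\,g(j)\,\psi(\cdot-j).$$
On $I_j$ we have $\log g_2=\gamma_1+\log(1+\epsilon\kappa_jq_j)$, where $q_j=g(j)\psi(\cdot-j)/g_1$. The function $q_j$ and its first two derivatives are bounded by $C$. For a small universal $\epsilon$, therefore, $g_2>0$ and $(\log g_2)''\le-\kappa_j+C\epsilon\kappa_j\le0$ inside $I_j$. As $\log g_2$ is continuously differentiable, it is concave.

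Because $\psi$ is odd, $g_1$ and $g_2$ have the same integral over each $I_j$. Also $\|g_1-g_2\|_1\asymp\Lambda$. By part (a) and Lemma A2, $\|g_i-f_0\|_1\le C\Lambda$, and so $|\int g_1-1|\le C\Lambda$. The densities $f_i=g_i/\int g_1$ have the stated properties, since $f_i\le CM\le C\|f_0\|_\infty$.

The counts have the same law under $f_1$ and $f_2$. The risk bound follows from the triangle inequality. $\square$

**Proof of Lemma 4.** Let $t(y)$ be the mean of $N(y,\sigma^2)$ conditioned on $[-\delta/2,\delta/2]$. Then $|t|\le\delta/2$ and $t(0)=0$. The derivative $t'$ is the conditional variance divided by $\sigma^2$, so $0\le t'\le\delta^2/(4\sigma^2)$.

With $\bar c=\sum_jp_{n,j}c_j$, the score equation reads $\hat\mu_n-\bar c=\sum_jp_{n,j}\,t(\hat\mu_n-c_j)$. Hence $|\hat\mu_n-\bar c|\le\delta/2$, and then
$$|\hat\mu_n-\bar c|\le\frac{\delta^2}{4\sigma^2}\Big(\frac\delta2+\sum_jp_{n,j}|c_j-\bar c|\Big).$$
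The expectation of the last sum is at most the standard deviation of the midpoint of the interval containing $X_1$. This is at most $\sigma_0+\delta/2$. The same argument applies to $p_0$. $\square$

## C. Proof of Theorem 3

Write $p=p_0$ and $\hat p=\hat p_n$. Let $S$ be the support of $p$, and place a mode of $p$ at $0$.

Any log-concave sequence $q$ with maximum $q_0=M$ satisfies $\sqrt{Mq_j}\le q_{\lfloor j/2\rfloor}$ for $j\ge0$, and symmetrically for $j<0$. Therefore
$$\sum_j\sqrt{Mq_j}\le3\sum_jq_j,\qquad\sum_{j:\,q_j\le Me^{-t}}q_j\le3e^{-t/2}\sum_jq_j.\tag{3}$$

**Lemma C1.** *For each integer $k\ge1$ there is a minimum $\bar\gamma$ of at most $Ck$ affine functions such that $\bar g=e^{\bar\gamma}$ satisfies $p\le\bar g\le M$ on $S$ and $\sum_S\bar g_j\le1+Ck^{-2}$.*

*Proof.* Let $\varphi=\log p$. We use the constant $\log M$ and selected supporting lines of $\varphi$. We describe the selection for $j\ge0$; the other side is symmetric.

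Let $s_j=\varphi_j-\varphi_{j+1}$. At a last point of $S$, use instead any finite $s_j\ge0$ for which $-s_j$ is a supporting slope. Then $s_j$ is nonnegative and nondecreasing, and $\ell_i(j)=\varphi_i-s_i(j-i)$ supports $\varphi$ at $i$.

Put $m_0=\lceil2\log(6k^2)\rceil$. For $0\le m<m_0$, consider the block
$$J_m=\{j\ge0:\ m\le\log(M/p_j)<m+1\}.$$
Suppose it has $N\ge1$ points, the first being $j_1$. Let $r=\lceil ke^{-m/8}\rceil$ and
$$y_j=\frac{j-j_1}N+\varphi_{j_1}-\varphi_j\in[0,2),\qquad z_j=\frac{Ns_j}{1+Ns_j}\in[0,1).$$
Both sequences are nondecreasing. So the values of $(\lfloor ry_j\rfloor,\lfloor rz_j\rfloor)$ divide $J_m$ into at most $3r$ intervals. Select $\ell_i$ at the first point $i$ of each.

For $j$ in the interval that starts at $i$,
$$\ell_i(j)-\varphi_j=\sum_{t=i}^{j-1}(s_t-s_i)=(1+Ns_i)\sum_{t=i}^{j-1}(z_t-z_i)(y_{t+1}-y_t)\le\frac{1+Ns_i}{r^2}.$$
This interval has at most $N/\{r(1+Ns_i)\}$ points other than $i$, because $y_{t+1}-y_t\ge(1+Ns_i)/N$. Thus $\sum_{J_m}(\bar\gamma_j-\varphi_j)\le3N/r^2$.

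On $J_m$ we have $\bar g\le Me^{-m}$. By (3), $NMe^{-m}\le e\,p(J_m)\le Ce^{-m/2}$. It follows that $\sum_{J_m}(\bar g_j-p_j)\le Ck^{-2}e^{-m/4}$.

Finally, on each side select the supporting line at the first point of $S$ with $p_j\le Me^{-m_0}$, if there is one. Then $\Sigma=\sum_S\bar g_j$ is finite, and $\bar g\le Me^{-m_0}$ outside the blocks. Applying (3) to $\bar g$ gives $\Sigma\le1+Ck^{-2}+\frac12k^{-2}\Sigma$, which is the required bound. The number of lines is at most $C(k+m_0)\le Ck$. $\square$

**The $L_1$ bound.** Define the knots of $\hat p$ as in (P2). Suppose that a sequence $\phi$ has nonnegative second difference at every point of the support of $\hat p$ that is not a knot. Then $\log\hat p-t\phi$ is concave for small $t>0$, and differentiating (1) gives
$$\sum_j\phi_j\hat p_j\le\sum_j\phi_jp_{n,j}.\tag{4}$$

Put $d=\hat p-\bar g$ on $S$, and $v=\log\hat p-\bar\gamma$ on the support of $\hat p$, which lies in $S$. For each line $\ell$, the set $\{\log\hat p>\ell\}$ is an interval. Hence $\{v>0\}$ consists of at most $Ck$ maximal intervals, which we call runs. Each run contains a knot. Otherwise $v$ would be convex on the run together with its two neighbours, and nonpositive at both neighbours, which is impossible.

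Let $a\le b$ be the first and last knots of a run. Applying (4) to the indicator of $[a,b]$, and using $\bar g\ge p$, gives
$$\sum_{j=a}^bd_j\le\sum_{j=a}^b(p_{n,j}-p_j).$$

Suppose that the run ends at $b+h-1$ with $h\ge2$. Then $\log\hat p$ is linear on $[b,b+h]$, with slope $s$ say. On this interval $v$ is convex, positive before $b+h$ and nonpositive at $b+h$. So $v$ is nonincreasing there, and $d_je^{-s_+j}$ is nonincreasing for $b\le j<b+h$.

Take $\phi_j=(h^{-1}+s_+)(b+h-j)$ for $b\le j<b+h$, and $\phi_j=0$ elsewhere. Its second difference is negative only at $b$. Lemma A3 and (4) give
$$\sum_{j=b}^{b+h-1}d_j\le6\sum_j\phi_jd_j\le6\sum_j\phi_j(p_{n,j}-p_j).$$
Moreover $s(b+h-j)\le\bar\gamma_{b+h}-\bar\gamma_j\le\log(M/p_j)$, so $\phi_j\le\log(eM/p_j)$. The part of the run to the left of $a$ is treated symmetrically.

Summing each of the three types of test sequence over the runs, we obtain
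$$\sum_S(d_j)_+\le6\sum_{i=1}^3\sum_j\phi^{(i)}_j(p_{n,j}-p_j)=6\sum_{i=1}^3\int_0^\infty(p_n-p)\{\phi^{(i)}>t\}\,dt .$$
Each set $\{\phi^{(i)}>t\}$ is a union of at most $Ck$ intervals. It is contained in the nonrandom set $U_t=\{j\in S:\log(eM/p_j)>t\}$, and $p(U_t)\le Ce^{-t/2}$ by (3).

For a class of subsets of a set $U$ with VC dimension $V$, the expected supremum of $|p_n-p|$ is at most $C\sqrt{Vp(U)/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here $V\le Ck$, so $E\sum_S(d_j)_+\le C\sqrt{k/n}$. Therefore
$$E\|\hat p-p\|_1=2E\sum_j(\hat p_j-p_j)_+\le C\big(\sqrt{k/n}+k^{-2}\big).$$
Take $k=\lceil n^{1/5}\rceil$.

**The bound on $\Lambda^*(\hat p)$.** Since $\Lambda^*\le4$, we may assume $n\ge2$. Let $K_n$ be the Kolmogorov distance between $p_n$ and $p$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $EK_n\le Cn^{-1/2}$.

Some mode of $\hat p$ is a knot. Applying (4) to its indicator gives $M(\hat p)\le M+2K_n$. If $M<1/n$, the claim now follows from Lemma 1(a).

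Suppose $M\ge1/n$. We first bound $H=\sum_jH_j$, where $H_j=(\sqrt{\hat p_j}-\sqrt{p_j})^2$. Let $J$ be the interval $\{j:p_j\ge n^{-5}\}$. By (3), both $p(J^c)$ and $|J|n^{-5}$ are at most $3n^{-2}$. So with probability at least $1-3/n$, all observations lie in $J$, and then $\hat p$ is supported in $J$.

Put $\tilde p=\max(\hat p,n^{-5})$. By unimodality, the sequence $\chi=\log\tilde p-\log\max(p,n^{-5})$ has total variation at most $20\log n$. On the event above, $\chi=0$ outside $J$. The likelihood inequality and $\log x\le2(\sqrt x-1)$ then give
$$0\le\sum_j\chi_jp_{n,j}\le20K_n\log n+\sum_J(\tilde p_j-p_j)-\sum_J(\sqrt{\tilde p_j}-\sqrt{p_j})^2 .$$
Here $\sum_J(\tilde p_j-p_j)\le6n^{-2}$. Hence $H\le40K_n\log n+Cn^{-2}$ on this event. Since $H\le2$ always, $EH\le Cn^{-1/2}\log n$.

Let $\hat u_j,\hat b_j,\hat w_j$ be the quantities of Section 2.1 for $\hat p$. By unimodality, the terms of $\Lambda^*(\hat p)$ with $\hat b_j\le16H$ sum to at most
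$$2\int_0^{\min(1,16H)}\log(e/x)\,dx\le CH\log(2e/H).$$
If $\hat b_j>16H$, then $|\sqrt{\hat b_j}-\sqrt{b_j}|\le\sqrt H<\frac14\sqrt{\hat b_j}$. So $0<b_j\le2\hat b_j$, and likewise $M(\hat p)\le2M$. Thus $\hat w_j\le\min\{3w_j,\log(e/H)\}$. Since $\hat u_j\le2u_j+4(H_j+H_{j+1})$, we conclude that
$$\Lambda^*(\hat p)\le6\Lambda^*(p)+CH\log(2e/H).$$
The function $x\log(2e/x)$ is concave and increasing on $[0,2]$. By Jensen's inequality, the last term has expectation at most $Cn^{-1/2}\log^2n\le Cn^{-2/5}$. $\square$

## D. Proof of Theorem 5

We prove a slightly stronger statement. Let $Y$ have PMF $p$ on $\mathbb Z$. Let $W$ be independent of $Y$, with $EW=0$ and $|W|\le1$, and suppose that the law $Q$ of $Y+W$ is nondegenerate. Then
$$\|\Pi(Q)-A_p\|_1\le C\Lambda^*(p).\tag{5}$$

We may assume that $Y$ and $W$ take finitely many values. Indeed, condition $Y$ on $[-N,N]$, replace $W$ by its conditional expectations on increasingly fine finite partitions, and use (P1). The values of $\Lambda^*$ converge, because $p_j\log(eM/p_j)\to0$ in the tails. We may also assume that $M$ is smaller than a universal constant, since otherwise $\Lambda^*\ge M^2$ makes (5) trivial.

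Write $\hat f=e^{\hat\varphi}=\Pi(Q)$, and take $g,\gamma,\rho,L$ from Section A. We have $\|\hat f-g\|_1=2\int(\hat f-g)_++\int g-1$. By Lemma A2, it suffices to prove
$$\int(\hat f-g)_+\le C\int\rho L.\tag{6}$$

**Step 1: test functions.** Let $\phi$ be continuous, piecewise linear and compactly supported, with slope jumps $\beta_x$. Then $\phi(y)=\sum_x\beta_x(x-y)_+$. So (P2) gives
$$\int\phi\hat f\le\int\phi\,dQ\qquad\text{if the slope of $\phi$ decreases only at knots.}\tag{7}$$

Let $T(x)=(1-|x|)_+$. For fixed $x$, the numbers $\pi_j=E\,T(x-j-W)$ form a PMF with mean $x$, supported on $|j-x|<2$. Concavity gives $p_j\le g(j)\le g(x)e^{\gamma'(x)(j-x)}$. When the exponential is expanded and averaged over $\pi$, the linear term vanishes. Hence
$$(T*Q)(x)=\sum_j\pi_jp_j\le g(x)+C\rho(x)\qquad\text{for all }x.\tag{8}$$

**Step 2: bounds at one knot.** For a knot $a$, put
$$S_\pm(a)=\hat\varphi(a)-\hat\varphi(a\pm1)\in(-\infty,\infty],\qquad\kappa(a)=S_-(a)+S_+(a)\ge0,\qquad R(a)=g(a)\min\{1,\kappa(a)\}.$$
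Apply (7) and (8) to $\phi(x)=(2-|x-a|)_+$, which equals $T(x-a+1)+2T(x-a)+T(x-a-1)$. This gives $\int_{a-1}^{a+1}\hat f\le Cg(a)$.

By concavity, $\hat f(x-1)\le e^{-S_-(a)}\hat f(x)$ for $x\le a$. Integrating this inequality and its mirror image gives
$$(1-e^{-S_-(a)})\hat F(a)\le Cg(a),\qquad(1-e^{-S_+(a)})\{1-\hat F(a)\}\le Cg(a).\tag{9}$$
As $g\le M$ is small, $S_-(a)$ and $S_+(a)$ cannot both be at least one. So $\hat f\ge\hat f(a)/e$ on $[a-1,a]$ or on $[a,a+1]$. Therefore
$$\hat f(a)\le Cg(a).\tag{10}$$

If $\kappa(a)<\infty$, concavity gives $\hat f(a\pm y)\ge\hat f(a)\{1-yS_\pm(a)\}$ for $0\le y\le1$. Then $(T*\hat f)(a)\ge\hat f(a)\{1-\kappa(a)/6\}$. Together with (10), this yields in all cases
$$(T*\hat f)(a)\ge\hat f(a)-CR(a).\tag{11}$$

Define the nondecreasing function $\lambda(t)=\int_{\{g\le t\}}\rho$. We claim that
$$g(a)\min\{1,S_\pm(a)\}\le C\lambda(g(a)),\qquad\text{and hence}\qquad R(a)\le C\lambda(g(a)).\tag{12}$$
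By symmetry it is enough to treat $S_-(a)>0$. Let $t=g(a)$, let $x\le a$ be the leftmost point with $g(x)=t$, and put $\Gamma=\int_{-\infty}^xg$. By Cauchy–Schwarz,
$$t^2=\Big(\int_{-\infty}^xg\gamma'\Big)^2\le\Gamma\lambda(t).$$

The function $g$ is nondecreasing up to $\lceil x\rceil$, so $\Gamma\le\sum_{j\le\lceil x\rceil}g(j)$. The terms with $j\ge x-1$ total at most $Ct$. Among the remaining terms, $g(j)$ differs from $p_j$ only for $j<j_-$, and those terms form a geometric series with sum at most $2t$. So (P2) gives
$$\hat F(a)\ge Q(-\infty,a)\ge\sum_{j<x-1}p_j\ge\Gamma-C_1t$$
for a universal $C_1$. If $\Gamma\le2C_1t$, then $t\le2C_1t^2/\Gamma\le2C_1\lambda(t)$. Otherwise $\hat F(a)\ge\Gamma/2$, and (9) gives $t\min\{1,S_-(a)\}\le Ct^2/\Gamma\le C\lambda(t)$. This proves (12).

**Step 3: summing over knots.** Call a knot $a$ *active* if $\hat f(a)>g(a)$. We claim that any set $\mathcal A$ of active knots with mutual distances at least one satisfies
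$$\sum_{a\in\mathcal A}R(a)\le C\int\rho L.\tag{13}$$

Fix an integer $m\ge0$ and let $t_m=Me^{-m}$. Let $x_1<\dots<x_N$ be the points of $\mathcal A$ with $t_m/e<g(x_i)\le t_m$. By (12), $R(x_1)$ and $R(x_N)$ are at most $C\lambda(t_m)$.

Suppose $N\ge3$. Concavity and the spacing give $S_+(x_i)+S_-(x_{i+1})\le0$, so
$$\sum_{i=2}^{N-1}\kappa(x_i)\le S_-(x_2)+S_+(x_{N-1}).$$
By activity and (10), the values $\hat\varphi(x_i)$ differ by at most $C$. Hence
$$S_-(x_2)\le\frac{\hat\varphi(x_2)-\hat\varphi(x_1)}{x_2-x_1}\le C .$$
Given this bound, (12) yields $S_-(x_2)\le C\lambda(t_m)/t_m$. The same holds for $S_+(x_{N-1})$.

Thus $\sum_iR(x_i)\le C\lambda(t_m)$ for every $N$. Since $\sum_{m\ge0}\lambda(t_m)\le\int\rho L$, claim (13) follows.

**Step 4: between knots.** Between consecutive knots $a<a'$, the function $v=\hat\varphi-\gamma$ is convex. Split $[a,a']$ at a minimizer of $v$. Up to a null set, $\{v>0\}\cap[a,a']$ is covered by at most two intervals:

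- a *descending* interval $[a,z]$, where $a$ is active and $v$ is nonnegative and nonincreasing;
- an *ascending* interval, which ends at $a'$ and has the mirror properties.

By reflection, it is enough to bound the integral of $d=\hat f-g$ over the descending intervals.

Fix one, and let $s$ be the slope of $\hat\varphi$ on it. Then $s\le\gamma'\le1$ on $[a,z)$. Since $d=\hat f(1-e^{-v})$, the function $d(x)e^{-s_+x}$ is nonnegative and nonincreasing on $[a,z]$.

If $z-a<1$, apply (7) to $T(\cdot-a)$ and use (8) and (11). We obtain
$$\int_a^zd\le e(z-a)\,d(a)\le C(z-a)\{R(a)+\rho(a)\}.\tag{14}$$

If $z-a\ge1$, put $h=\lfloor z-a\rfloor$ and
$$\phi=\sum_{k=0}^{h-1}(h-k)\,T(\cdot-a-k).$$
The slope of $\phi$ decreases only at $a$. For $1\le k<h$, the function $\hat f$ is log-linear, hence convex, on $[a+k-1,a+k+1]$. So $(T*\hat f)(a+k)\ge\hat f(a+k)$. Now (7), (8) and (11) give
$$\sum_{k=0}^{h-1}(h-k)\,d(a+k)\le ChR(a)+C\sum_{k=0}^{h-1}(h-k)\rho(a+k).$$
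Monotonicity of $d(x)e^{-s_+x}$ gives $\int_a^zd\le2e^2\sum_{k<h}d(a+k)$. If $s>0$, then $s(h-k)\le\gamma(a+h)-\gamma(a+k)$, so in all cases $1+s_+(h-k)\le L(a+k)$. Lemma A3 therefore yields
$$\int_a^zd\le CR(a)+Cs_+hR(a)+C\sum_{k=0}^{h-1}(\rho L)(a+k).\tag{15}$$

**Step 5: adding the bounds.** We sum (14) and (15) over the descending intervals, which do not overlap. There are three types of term.

*The terms $\min(1,z-a)R(a)$.* For knots $a$ in one cell $[j,j+1)$, the weights $\min(1,z-a)$ total at most two. In each cell keep only the knot with the largest $R(a)$. Applying (13) separately to even and odd $j$ bounds the sum by $C\int\rho L$.

*The terms involving $\rho$.* Give the point $a$ in (14) weight $z-a$, and each point $a+k$ in (15) weight one. The weights in each cell again total at most two. On $[j,j+1)$, $\gamma'$ is constant, while $g$ and $L$ vary by bounded factors. So $\sup_{[j,j+1)}\rho L\le C\int_j^{j+1}\rho L$, and the sum is at most $C\int\rho L$.

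*The terms $s_+hR(a)$.* If $s>0$, then $g$ is strictly increasing on $[a,z]$ and $sh\le\gamma(z)-\gamma(a)$. By (12) and the monotonicity of $\lambda$,
$$shR(a)\le C\int_{g(a)}^{g(z)}\lambda(t)\,\frac{dt}t .$$
All these intervals lie to the left of the modes of $g$, so the ranges $[g(a),g(z)]$ do not overlap. The sum is at most
$$C\int_0^M\lambda(t)\,\frac{dt}t=C\int\rho\log(M/g)\le C\int\rho L .$$

This proves (6), and hence (5). $\square$

## E. Proofs of Theorem 6, Corollary 7 and Theorem 8

**Proof of Theorem 6.** Condition on the data, and write $\hat p=\hat p_n$ and $\hat M=M(\hat p)$. If $\hat M>1/4$, then $\|\hat f_n-f_0\|_1\le2\le32\Lambda^*(\hat p)$. Suppose from now on that $\hat M\le1/4$.

The law $Q_n$ is the translate by $\eta_n$ of a law covered by (5), with $p=\hat p$ and $W=Z-EZ$. Unimodality gives $\|f_0(\cdot+\eta)-f_0\|_1\le2|\eta|\,\|f_0\|_\infty$. Also $\|A_{\hat p}-A_{p_0}\|_1\le\|\hat p-p_0\|_1$. So (5) and Theorem 2(a) give
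$$\|\Pi(Q_n)-f_0\|_1\le C\Lambda^*(\hat p)+\|\hat p-p_0\|_1+4\Lambda(p_0)+2|\eta_n|\,\|f_0\|_\infty.\tag{16}$$

The case $B=1$ is trivial. For $2\le B<\infty$ we use Theorem 5 of Barber and Samworth (2021), in dimension one with $q=10$. It states the following. If $X\sim Q$, $\epsilon_Q=E|X-EX|>0$, $M_{10}=(E|X|^{10})^{1/10}$, and $\mathbb Q_B$ is the empirical law of $B$ draws from $Q$, then
$$E\int\Big(\sqrt{\Pi(\mathbb Q_B)}-\sqrt{\Pi(Q)}\Big)^2\le C\,(M_{10}/\epsilon_Q)^{1/2}\,B^{-9/20}\log^{3/2}B .$$
The integral is counted as $2$ if $\mathbb Q_B$ is degenerate.

Apply this to $Q_n$, with the origin at a mode of $\hat p$. For $N=\lceil e/\hat M\rceil$ we have $\hat p_{\pm N}\le1/N\le\hat M/e$. Concavity then gives $\hat p_j\le\hat Me^{-|j|/N}$ for $|j|\ge N$, and so $M_{10}\le C/\hat M$.

Any interval of length $1/(4\hat M)$ has $\hat p$-mass at most $1/2$. By Jensen's inequality, $\epsilon_{Q_n}\ge E|Y-EY|\ge c/\hat M$. The $L_1$ distance is at most twice the Hellinger distance, so the conditional expectation of $\|\hat f_n-\Pi(Q_n)\|_1$ is at most $CB^{-1/5}$.

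Taking expectations and applying Theorem 3 proves (2).

The last term of (2) is at most $\delta\|f_0\|_\infty$ because $|\eta_n|\le\delta/2$. Now suppose that the mean in Step 3 is used.

- If $\delta\le\sigma_0$, Lemma 4 and $\|f_0\|_\infty\le1/\sigma_0$ bound this term by $\delta^2/\sigma^2$. If also $\sigma\ge\sigma_0$, this is at most $C\Lambda(p_0)$ by Lemma 1.
- If $\delta>\sigma_0$, then $\Lambda(p_0)\ge c$, and the whole risk is at most $2\le C\Lambda(p_0)$.

The last two displays of the theorem follow from Lemma 1. $\square$

**Proof of Corollary 7.** The argument for (16) applies with $p_0$ in place of $\hat p$ and $\hat\mu_0-\sum_jp_{0,j}c_j$ in place of $\eta_n$. Bound the last term as above, and apply Lemma 1. The lack of compatibility is at most $\|\hat f_0-f_0\|_1$. $\square$

**Proof of Theorem 8.** By Lemma A1, $\int G_{\hat p}\le1$. So both $\tilde f_n$ and $A_{\hat p}$ dominate the function $\underline f$ built from $\hat p$, which is zero if $\hat p$ is a point mass. Hence
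$$\|\tilde f_n-f_0\|_1\le4\Lambda(\hat p)+\|\hat p-p_0\|_1+4\Lambda(p_0).$$
Also $\Lambda(\hat p)\le2\Lambda(p_0)+8\sum_j(\sqrt{\hat p_j}-\sqrt{p_{0,j}})^2\le2\Lambda(p_0)+8\|\hat p-p_0\|_1$. Apply Theorem 3. $\square$

## F. Proofs of Theorem 9 and Lemma 10

**Proof of Theorem 9.** The upper bounds follow from Theorems 6 and 8, Lemma 1, and the fact that the loss is at most two.

For the lower bounds, let $\phi_s$ be the $N(0,s^2)$ density, where $s=C_2\tau$ for a large universal $C_2$. For $w\le s$, take $N\asymp s/w$ cells of a grid of width $w$ inside $[-2s,2s]$, with centres $x_i$. For $\xi\in\{-1,1\}^N$, put
$$f_\xi(x)=\phi_s(x)+\frac\epsilon s\Big(\frac ws\Big)^2\sum_{i=1}^N\xi_i\,\psi\Big(\frac{x-x_i}w\Big).$$
For $k=0,1,2$, the $k$th derivative of $f_\xi/\phi_s-1$ is at most $C\epsilon s^{-k}$ in absolute value. For a small universal $\epsilon$, each $f_\xi$ is therefore a log-concave density with $\|f_\xi\|_\infty\le C/s$ and $I^*(f_\xi)\le C/s^2$. It belongs to both classes once $C_2$ is large.

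*The sampling term.* This part is standard (Devroye and Lugosi, 2001, Chapter 15). Take $w=sn^{-1/5}$. Changing one sign moves $f_\xi$ by order $n^{-3/5}$ in $L_1$, and by at most $C\epsilon^2/n$ in squared Hellinger distance. Assouad's lemma gives the lower bound $cNn^{-3/5}\asymp n^{-2/5}$, even with complete data.

*The grouping term for $r=2$.* Take $w=\delta/\lceil\delta/s\rceil\asymp\min(\delta,s)$, with a grid that refines the observation grid. All the $f_\xi$ are then compatible with each other, while $\|f_\xi-f_{-\xi}\|_1\asymp(w/s)^2\asymp\min(1,\delta/\tau)^2$.

*The grouping term for $r=1$.* Apply Theorem 2(b) to the uniform density on $[0,C_2\tau]$. Its interval probabilities rise from zero to their maximum in at most two steps. So $\Lambda\ge M/2\ge c\min(1,\delta/\tau)$. The resulting densities $f_1,f_2$ lie in $\mathcal F_1(\tau)$ for large $C_2$. $\square$

**Proof of Lemma 10.** For a large integer $N$, define $\theta$ by $\theta e^{\theta N}=1$. Then $K=\theta N=\log(1/\theta)\to\infty$. Let $f_0$ be proportional to $e^{-\theta|x|}$ on $[-N-\frac12,N+\frac12]$, so that $f_0(x)\asymp\theta e^{-\theta|x|}$ there.

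We have $M\asymp\theta$ and $p_{0,\pm N}\asymp\theta^2$, and $u_j\le C\theta^2p_{0,j}$ for $-N\le j<N$. Hence $\Lambda\asymp\theta^2$. The two boundary terms and Lemma 1(a) give $\Lambda^*\asymp K\theta^2$. By symmetry, mean recovery gives $EZ=\delta/2$.

First take $Z\equiv\delta/2$, so that $Q$ is the law $p_0$ on $\mathbb Z$. Put $\hat f=\Pi(Q)$ and $\epsilon=\|\hat f-f_0\|_1$. We show that $\epsilon\ge cK\theta^2$. We may assume that $\epsilon$ is below a small universal constant.

The density $\hat f$ is symmetric and supported on $[-N,N]$. Its largest maximizer $a\ge0$ is a knot, and hence an integer. Since $\hat f$ is constant on $[-a,a]$ and $\epsilon$ is small, $a\le1/\theta$. By (P2) at the knot $-a$ and symmetry,
$$\int(x-a)_+\hat f=\sum_j(j-a)_+p_{0,j}\ge\int(x-a)_+f_0-C\theta .$$
The inequality holds because $f_0$ decreases on each $I_j$ with $j>a$, while $I_a$ contributes at most $C\theta$. Thus, for large $N$,
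$$\int_a^N(x-a)(\hat f-f_0)\ge\int_N^{N+1/2}(x-a)f_0-C\theta\ge cK\theta.\tag{17}$$

On the other hand, $v=\log(\hat f/f_0)$ is concave on $[0,N]$. Each of $[0,1/\theta]$ and $[2/\theta,3/\theta]$ contains a point where $|\hat f-f_0|\le\epsilon\theta$, and hence $|v|\le C\epsilon$. Concavity gives $v(x)\le C\epsilon\theta x$ for $3/\theta\le x\le N$. So the left side of (17) is at most
$$\frac{3\epsilon}\theta+C\int_{3/\theta}^\infty\theta xe^{-\theta x}\big(e^{C\epsilon\theta x}-1\big)\,dx\le\frac{C\epsilon}\theta .$$
Hence $\epsilon\ge cK\theta^2\ge c\Lambda^*$.

Finally, the $\mathrm{Beta}(\alpha,\alpha)$ law tends to the point mass at $1/2$ as $\alpha\to\infty$. By (P1), for each $N$ the same bound holds with half the constant once $\alpha$ is large enough. $\square$
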